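# Fair Probabilistic Opacity for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In probabilistic opacity, a secret run counts as hidden as soon as some non-secret run has the same observation, even if this alibi needs a coin to fall the same way forever. We ask what is disclosed when alibis must be fair, in the sense that no finite automaton sees them neglect an outcome of a random choice. The disclosing runs then no longer form an ω-regular set in general. We consider finite Markov decision processes, secrets given by deterministic parity automata, observation morphisms, and an observer who does not know the scheduler. We show that an observation has no fair alibi exactly when it belongs to a regular language that non-secret runs produce with probability zero under every scheduler. For schedulers with perfect observation, the maximal disclosure is rational and computable in exponential time, together with an optimal finite-state observer, and the associated decision problems are EXPTIME-complete. They become undecidable if the observer has one counter. With partial observation they are undecidable even for finite-memory schedulers, but almost-sure opacity under finite-memory schedulers is decidable when the scheduler sees the outputs.

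## 1. Introduction

Many security requirements state that an outsider who watches a system cannot infer some confidential fact about its execution. Opacity [18, 10] expresses such requirements by a set of secret runs and an observation function. It asks that every secret run have an *alibi*, that is, a non-secret run with the same observation. For randomized systems, the probability of the secret runs without an alibi measures how badly opacity fails [7].

Bérard, Chatterjee and Sznajder [4] extended this measure, called probabilistic disclosure, to the infinite runs of Markov decision processes (MDPs). For ω-regular secrets the disclosing runs form an ω-regular set, so their maximal probability can be computed. Later work considered an observer who knows the scheduler, with reachability secrets disclosed in finite time [6], and opacity of Petri nets under weak fairness [5]. Statistical observers have been studied for labelled Markov chains [14, 9]. In particular, Chen and Kiefer [14] decide whether some event has probability one in a chain and zero in another, and show by an example that no ω-regular event need do so. For labelled MDPs, comparing the possible laws of the observation is undecidable [17].

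The definition of [4] treats null sets in two different ways. A null set of disclosing runs is ignored, but a null set of alibis can hide the whole secret. Suppose that a system prints $(ab)^\omega$ in its secret mode, and independent random letters $a$ and $b$ otherwise. It is opaque, because the coin might alternate forever. Ordinary fairness does not help, since this alibi takes both outcomes infinitely often. Yet a small automaton recognizes the secret mode and almost surely makes no mistake.

We therefore ask whether disclosure remains computable when alibis must be fair with respect to *all* finite automata. This is the α-fairness of Pnueli and Zuck [20], with regular properties in place of past temporal formulas. To our knowledge the question has not been considered. The method of [4] does not apply, because the disclosing runs need not form an ω-regular set.

We keep the setting of [4]: finite models, secrets given by deterministic parity automata, observation morphisms, and an observer who does not know the scheduler. We first show that fair disclosure is the best detection probability of a finite-state observer that almost surely makes no false accusation. Computing it is thus an optimization over automata of unbounded size. Our main result solves this problem in exponential time for schedulers with perfect observation, and gives an optimal observer and an optimal finite-memory scheduler. The corresponding decision problems are EXPTIME-complete. As a special case, one can decide whether the separating event of [14] can be chosen ω-regular.

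We also give two limits to this result. It fails for observers with one counter. It also fails for partially informed schedulers, even for the two finite-memory problems that are decidable in [4]. We recover one of these, almost-sure opacity, when the scheduler sees the outputs.

Section 2 fixes notation and states the known results that we use. Fair disclosure is defined in Section 3 and the results are proved in Section 4. Section 5 lists some open questions.

## 2. Preliminaries

For a finite alphabet $\Gamma$, we write $\Gamma^\infty=\Gamma^*\cup\Gamma^\omega$, and $\varepsilon$ is the empty word.

### 2.1. Automata

A deterministic parity automaton (DPA) accepts an infinite word if the least priority visited infinitely often is even. A set $D\subseteq\Gamma^\infty$ is *regular* if $D\cap\Gamma^*$ is regular and $D\cap\Gamma^\omega$ is ω-regular. Regular sets are closed under Boolean operations, and under direct and inverse images by morphisms that map each letter to a letter or to $\varepsilon$. For $U\subseteq\Gamma^*$, we denote by $\lim U$ the set of infinite words with infinitely many prefixes in $U$.

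We also view $U$ as a tree with set of nodes $\Gamma^*$, where the label of $w$ tells whether $w\in U$. An *alternating parity tree automaton* (APT) describes a parity game between Eve and Adam on such a tree. A position consists of a node $w$ and one of finitely many states. The state gives the owner and the priority of the position. The state and the label of $w$ give the available moves, each of which updates the state and either stays at $w$ or goes to a child $w\gamma$. The tree is accepted if Eve wins from the initial state at the root. We use the following facts [22, 23].

**(F1)** APTs can be complemented and intersected in polynomial time. Their emptiness is decidable in exponential time. A nonempty APT accepts some regular language $U$, and a deterministic finite automaton for one such $U$ can be computed in exponential time.

### 2.2. Probabilistic systems

**Definition 1 (Markov decision process).** An MDP is a tuple $\mathcal A=(Q,\Sigma,\mathit{Act},\Delta,q_0)$ with finite sets of states, labels and actions, an initial state $q_0$, and a partial function $\Delta$ from $Q\times\mathit{Act}$ to rational distributions on $\Sigma\times Q$. An action $\alpha$ is *enabled* in $q$ if $\Delta(q,\alpha)$ is defined. Every state has an enabled action.

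A *transition* is a tuple $(q,\alpha,a,q')$ with $\Delta(q,\alpha)(a,q')>0$. We call it an *outcome* of $(q,\alpha)$. A *run* is a sequence of consecutive transitions. Unless stated otherwise, it is infinite and starts in $q_0$. The set of transitions occurring infinitely often in $\rho$ is $\mathrm{Inf}(\rho)$.

A *scheduler* $\sigma$ maps each finite run to a distribution on the actions enabled in its last state. It defines a probability measure $\mathbf P^q_\sigma$ on the runs from $q$, written $\mathbf P_\sigma$ when $q=q_0$. It is *deterministic* if it never randomizes, *memoryless* if it depends only on the last state, and *finite-memory* if it is implemented by a finite, possibly probabilistic, machine.

An *end component* is a nonempty strongly connected set of transitions which, whenever it contains one outcome of a pair $(q,\alpha)$, contains all of them. The next facts are standard [2, 13].

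**(F2)** Under every scheduler, $\mathrm{Inf}(\rho)$ is almost surely an end component.

**(F3)** From any state of an end component $H$, the scheduler that chooses uniformly among the actions of $H$ stays in $H$, and almost surely $\mathrm{Inf}(\rho)=H$.

**(F4)** For reachability and parity objectives, the maximal probability is rational and is attained by a memoryless deterministic scheduler. Both are computable in polynomial time.

A *monitor* $\mathcal B$ is a complete deterministic finite automaton, without acceptance condition, that reads transitions of $\mathcal A$. The synchronous product $\mathcal A\otimes\mathcal B$ is an MDP, and we identify its runs and schedulers with those of $\mathcal A$.

**Definition 2 (Partial observation).** A POMDP is an MDP with an equivalence $\sim$ on states, such that equivalent states have the same enabled actions. A scheduler is *observation-based* if it depends only on the past actions and the classes of the visited states. In the finite-memory case, its machine reads only these data.

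## 3. Fair opacity and disclosure

The observation function is a morphism $\mathcal O$ that maps each transition to an element of $\Gamma\cup\{\varepsilon\}$. Transitions mapped to $\varepsilon$ are *silent*, and the others are *visible*. An infinite run may have a finite observation. The morphisms of [4] can also attach letters to states. They are brought to our form by inserting forced steps that emit these letters.

The secret $\varphi$ is a set of runs given by a DPA, and $\overline\varphi$ is the set of the other runs. The probabilistic disclosure of [4] is
$$\sup_\sigma \mathbf P_\sigma\big(\varphi\setminus\mathcal O^{-1}(\mathcal O(\overline\varphi))\big).$$
We change only the set of admissible alibis.

**Definition 3 (Fair run).** For a monitor $\mathcal B$, a run is *$\mathcal B$-fair* if the transitions of $\mathcal A\otimes\mathcal B$ that it takes infinitely often form an end component. It is *fair* if it is $\mathcal B$-fair for every monitor $\mathcal B$. The set of fair runs is denoted by $\mathit{Fair}$.

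Fairness constrains the outcomes of random choices, and puts no constraint on the choice of actions. There are countably many monitors, so by (F2) the set $\mathit{Fair}$ has probability one under every scheduler.

End components project onto end components, so a run that is fair for a product of monitors is fair for each factor. Hence replacing $\mathcal A$ by its product with the DPA of the secret does not change $\mathit{Fair}$. From now on we assume that the states of $\mathcal A$ carry priorities and that $\varphi$ is the resulting parity condition. For a POMDP, the equivalence ignores the DPA component.

**Definition 4 (Fair disclosure).** Let
$$\mathit{Leak}=\Gamma^\infty\setminus\mathcal O(\overline\varphi\cap\mathit{Fair}).$$
The fair disclosure under $\sigma$ is $\mathrm{FD}_\sigma=\mathbf P_\sigma(\varphi\cap\mathcal O^{-1}(\mathit{Leak}))$, and the fair disclosure of the system is $\mathrm{FD}=\sup_\sigma\mathrm{FD}_\sigma$.

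For a POMDP, the supremum ranges over observation-based schedulers. As in [4], the set of disclosing runs does not depend on $\sim$.

Our example and all our lower bounds use very simple secrets. A system is *split* if its initial state has two silent actions that lead into two disjoint closed parts, called *secret* and *public*, and $\varphi$ is the set of runs entering the secret part.

For instance, let the secret part be one state where the scheduler emits $a$ or $b$ at will. Let the public part be one state that emits $a$ or $b$ by tossing a coin. This system is opaque in the sense of [4]. However, every ultimately periodic public run is unfair, as shown by a monitor that counts modulo its period. Thus $\mathrm{FD}=1$. The secret runs that have a fair alibi form a nonempty set with no ultimately periodic element. So the set of disclosing runs is not ω-regular.

An observer can also be described by the set of observations on which it announces that the run is secret.

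**Definition 5 (Sound test).** A *test* is a Borel set $D\subseteq\Gamma^\infty$. It is *sound from* $K\subseteq Q$ if
$$\mathbf P^s_\tau(\overline\varphi\cap\mathcal O^{-1}(D))=0$$
for all $s\in K$ and all schedulers $\tau$. It is *sound* if it is sound from $\{q_0\}$.

We abbreviate $\mathbf P^q_\sigma(\mathcal O^{-1}(D))$ by $\mathbf P^q_\sigma[D]$.

**Remark 6.** Theorem 7 below shows that $\mathit{Leak}$ is a Borel set, so $\mathrm{FD}_\sigma$ is well defined. Non-secret runs with observation in $\mathit{Leak}$ are unfair, hence $\mathrm{FD}_\sigma=\mathbf P_\sigma[\mathit{Leak}]$.

We study the five questions of [4] for this measure.

1. *Value:* compute $\mathrm{FD}$.
2. *General disclosure:* given a rational $\delta$, is $\mathrm{FD}>\delta$?
3. *Almost-sure opacity:* is $\mathrm{FD}=0$?
4. *Limit disclosure:* is $\mathrm{FD}=1$?
5. *Almost-sure disclosure:* is $\mathrm{FD}_\sigma=1$ for some $\sigma$?

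In their finite-memory versions, $\sigma$ ranges over finite-memory schedulers and $\mathit{Leak}$ is unchanged.

## 4. Results

### 4.1. Fair Alibis and Regular Tests

**Theorem 7.** *For a finite MDP, an ω-regular secret and an observation morphism, $\mathit{Leak}$ is the union of all sound regular tests. Consequently,*
$$\mathrm{FD}_\sigma=\sup\{\mathbf P_\sigma[D]\mid D\text{ is a sound regular test}\}.$$

One inclusion is the classical completeness argument for α-fairness [20, 3]. The other requires building one alibi that is fair for all monitors at once.

*Proof.* Let $D$ be a sound regular test, and let $\mathcal B$ be a DPA for $X=\overline\varphi\cap\mathcal O^{-1}(D)$. Suppose that $X$ contains a fair run. The transitions that it takes infinitely often in $\mathcal A\otimes\mathcal B$ form a reachable end component that is accepting for $\mathcal B$. By (F3), some scheduler gives positive probability to $X$, a contradiction. Hence $D\subseteq\mathit{Leak}$.

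For the converse, call a run *$n$-fair* if each of its suffixes is $\mathcal B$-fair for every monitor $\mathcal B$ with at most $n$ states, the monitor being started at the beginning of the suffix. There are finitely many such monitors, so the set $\mathit{Fair}_n$ of $n$-fair runs is ω-regular. By (F2), it has probability one under every scheduler. Therefore
$$D_n=\Gamma^\infty\setminus\mathcal O(\overline\varphi\cap\mathit{Fair}_n)$$
is a sound regular test. Since monitors with all choices of initial state are included, replacing a finite prefix of a run preserves $n$-fairness. It also preserves membership in $\overline\varphi$.

Let $o$ belong to no $D_n$. Then for each $n$ there is an $n$-fair non-secret run $\rho_n$ with observation $o$. We splice these runs into a fair one.

Fix a monitor $\mathcal B$. Two runs with observation $o$ are *linked* if, for every $N$, they have prefixes of length at least $N$ that have the same observation and end in the same state of $\mathcal A\otimes\mathcal B$. If this product has $r$ states, then among any $r+1$ runs with observation $o$, two are linked. To see this when $o$ is infinite, consider for each $j$ their shortest prefixes with an observation of length $j$. When $o$ is finite, consider their prefixes of length $j$ for large $j$. In both cases, some pair ends in the same state for infinitely many $j$. By Ramsey's theorem, every infinite sequence of runs with observation $o$ has an infinite pairwise linked subsequence.

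Enumerate the monitors, and let $\mathcal B_k$ be the product of the first $k$. At stage $k$ we have a finite run $x_k$ and a sequence $(\rho_n)_{n\geq1}$ with the following properties.

- Each $\rho_n$ is $n$-fair, is non-secret, has observation $o$ and extends $x_k$.
- If $k\geq1$, there is an end component $H_k$ of $\mathcal A\otimes\mathcal B_k$ such that every $\rho_n$ uses only transitions of $H_k$ after $x_k$, and uses each of them infinitely often.

At stage $0$, the run $x_0$ is empty. To pass from $k$ to $k+1$, extract and renumber an infinite subsequence whose members are $\mathcal B_{k+1}$-fair, are pairwise linked for $\mathcal B_{k+1}$, and take the same set $H_{k+1}$ of transitions of $\mathcal A\otimes\mathcal B_{k+1}$ infinitely often. The $n$-th member is still $n$-fair. The set $H_{k+1}$ is an end component, and it projects onto $H_k$ if $k\geq1$. Choose a prefix $x_{k+1}$ of $\rho_1$, strictly extending $x_k$, so long that:

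1. every transition of $H_k$ occurs between $x_k$ and $x_{k+1}$, if $k\geq1$;
2. $\rho_1$ stays in $H_{k+1}$ after $x_{k+1}$;
3. $|\mathcal O(x_{k+1})|\geq\min(k+1,|o|)$.

For $n>1$, the runs $\rho_1$ and $\rho_n$ are linked. We can thus write $\rho_n=x'\eta$, where $\eta$ stays in $H_{k+1}$, and find a prefix $x$ of $\rho_1$ that extends $x_{k+1}$ and has the same observation and the same last product state as $x'$. Replace $\rho_n$ by $x\eta$. The properties now hold at stage $k+1$.

Let $\rho$ be the limit of the $x_k$. Its observation is $o$ by condition 3. For $j\geq1$, its segment between $x_j$ and $x_{j+1}$ uses exactly the transitions of $H_j$. For $j\geq k\geq1$, this segment therefore uses exactly the transitions of $H_k$ in $\mathcal A\otimes\mathcal B_k$. So $\rho$ is $\mathcal B_k$-fair for all $k$, and hence fair. Finally, $\mathrm{Inf}(\rho)$ is the projection of $H_1$, which is also the set of transitions taken infinitely often by a non-secret run. Thus $\rho$ is non-secret and $o\notin\mathit{Leak}$.

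We have shown that $\mathit{Leak}=\bigcup_nD_n$. This union is increasing, which gives the formula for $\mathrm{FD}_\sigma$. ∎

### 4.2. MDPs and Schedulers with Perfect Observation

The tests $D_n$ give computable lower bounds that converge to $\mathrm{FD}$, but they provide no stopping criterion. We compute an optimal test directly.

**Theorem 8.** *Given an MDP, a secret as a DPA and an observation morphism, the value $\mathrm{FD}$ is rational and computable in exponential time. Within the same time one can compute a sound regular test $D^*$, given by nondeterministic automata, and a deterministic finite-memory scheduler $\sigma^*$ such that $\mathbf P_{\sigma^*}[D^*]=\mathrm{FD}$.*

The proof has three steps. We reduce the value to a reachability probability, whose target is defined by tests of a simple form. We then express the probabilistic conditions on such a test by games. Finally we let a tree automaton search for the test.

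For $w\in\Gamma^*$, let $K(w)$ be the set of last states of the finite runs with observation $w$. The subset construction gives a monitor $\mathcal K$ that maintains $K(w)$ for the current observation $w$. For every test $E$,
$$wE\text{ is sound}\iff E\text{ is sound from }K(w).\tag{1}$$
Indeed, a scheduler can follow a given finite run with observation $w$ with positive probability, and then behave as any other scheduler. This gives the implication from left to right. Conversely, every run with observation in $wE$ consists of a prefix with observation $w$ and a suffix with observation in $E$. There are countably many such prefixes, and each ends in $K(w)$.

A test is *basic* if it is $\{\varepsilon\}$, or $\lim U$ for a regular $U\subseteq\Gamma^*$. A state $(q,K)$ of $\mathcal A\otimes\mathcal K$ is *exposed* if there are a basic test $E$ that is sound from $K$ and a scheduler $\sigma$ with $\mathbf P^q_\sigma[E]=1$.

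**Claim 9.** *$\mathrm{FD}$ is the maximal probability of reaching an exposed state in $\mathcal A\otimes\mathcal K$.*

*Proof.* Let $v$ be this probability. Choose a witness $E_{q,K}$ for each exposed state and put
$$D^*=\bigcup_{(q,K)\text{ exposed}}\{w\mid K(w)=K\}\cdot E_{q,K}.\tag{2}$$
This test is regular, and it is sound by (1). Let $\sigma^*$ reach an exposed state $(q,K)$ with probability $v$, and from there produce an observation in $E_{q,K}$ almost surely. By Theorem 7, $\mathrm{FD}\geq\mathbf P_{\sigma^*}[D^*]\geq v$.

Conversely, let $D$ be a sound regular test and $\mathcal D$ a DPA for $D\cap\Gamma^\omega$. We use $\mathcal D$ as a monitor that does not move on silent transitions. Consider a run $\rho$ with $\mathcal O(\rho)\in D$, such that the transitions that it takes infinitely often in $\mathcal A\otimes\mathcal K\otimes\mathcal D$ form an end component $H$. Take a prefix after which $\rho$ stays in $H$. Let $w$ be its observation and $(q,K,d)$ its last state, so that $K=K(w)$.

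If all transitions of $H$ are silent, then $w=\mathcal O(\rho)\in D$, and we put $E=\{\varepsilon\}$. Otherwise $\mathcal O(\rho)$ is infinite, and the least priority $p$ of the states of $\mathcal D$ occurring in $H$ is even. In that case we put $E=\lim U$, where $U$ is the set of words that lead from $d$ to a state of priority $p$ without visiting a smaller priority.

In both cases $wE\subseteq D$, so $E$ is sound from $K$ by (1). The scheduler of (F3) for $H$ gives probability one to $E$ from $q$. Hence $(q,K)$ is exposed.

By (F2), under every scheduler $\sigma$, almost every run with observation in $D$ thus visits an exposed state. So $\mathbf P_\sigma[D]\leq v$, and Theorem 7 gives $\mathrm{FD}\leq v$. ∎

The second step uses a game due to Chatterjee, Jurdziński and Henzinger [12]. Consider a finite MDP in which some transitions are *marked*. In a round from state $s$, Eve picks an enabled action $\alpha$. Adam then either picks an outcome of $(s,\alpha)$ or lets Eve pick one, and the play continues from its target. The round is *good* if Adam picked the outcome or if the outcome is marked. Eve wins if infinitely many rounds are good. We include the short proof of correctness, which we adapt in Section 4.4.

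**Claim 10.** *Eve wins from $s$ if and only if some scheduler from $s$ almost surely takes infinitely many marked transitions.*

*Proof.* If Eve wins, she has a memoryless winning strategy, whose actions define a finite Markov chain. Adam can drive the play to any reachable state of this chain. If he then always lets Eve pick, she must take a marked transition. So every reachable bottom component of the chain contains a marked transition.

Conversely, by (F4) we may take the scheduler memoryless and deterministic. From every reachable state of its chain, a marked transition is reachable. Eve plays the actions of this scheduler and, when allowed to pick, follows a shortest path to a marked transition. ∎

The third step treats the unknown test as the input of a tree automaton. Obtaining a finite separator from a finite-state solution of an infinite game is an idea used by Clemente and Skrzypczak [15] in a non-probabilistic setting. Our automata are required to express the probabilistic conditions only on *regular* trees. This suffices by (F1), and it avoids almost-sure acceptance on arbitrary trees, for which emptiness is undecidable in general [8].

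**Claim 11.** *Given $q\in Q$ and $K\subseteq Q$, one can build in polynomial time two APTs $\mathcal T_q$ and $\mathcal T_K$ such that, for every regular $U\subseteq\Gamma^*$:*

1. *$\mathcal T_q$ accepts $U$ if and only if $\mathbf P^q_\sigma[\lim U]=1$ for some $\sigma$;*
2. *$\mathcal T_K$ accepts $U$ if and only if $\lim U$ is not sound from $K$.*

*Proof.* Let $\mathcal U$ be a complete deterministic automaton for $U$, with initial state $u_0$. A *hit* is a visible transition of $\mathcal A\otimes\mathcal U$ that leads to a final state of $\mathcal U$. A run has its observation in $\lim U$ exactly when it contains infinitely many hits.

The automaton $\mathcal T_q$ plays the game of Claim 10 from $(q,u_0)$, with the hits marked. It stores the state of $\mathcal A$ and the choices of the current round, and uses the current node $w$ in place of the state of $\mathcal U$. On a silent transition it stays at $w$. On a transition with output $\gamma$ it moves to $w\gamma$, whose label tells whether the transition is a hit. This automaton has polynomial size and does not depend on $U$. Mapping each node to the state that it reaches in $\mathcal U$ is a bisimulation between its game and the game on $\mathcal A\otimes\mathcal U$. The two games have the same winner, which proves the first item.

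For an odd priority $p$ of $\mathcal A$, build an MDP $\mathcal M_p$ from $\mathcal A\otimes\mathcal U$ as follows. Transitions entering a priority smaller than $p$ are redirected to a sink, from which nothing is marked. We also add a bit. A hit taken while the bit is $1$ is marked and resets the bit to $0$. Any other transition sets the bit to $1$ if its target has priority $p$, and leaves it unchanged otherwise. A run of $\mathcal M_p$ takes infinitely many marked transitions exactly when it avoids the sink, visits priority $p$ infinitely often and contains infinitely many hits.

The test $\lim U$ is not sound from $K$ if and only if the following holds:

> For some odd $p$ and some state $z$ of $\mathcal A\otimes\mathcal U$ reachable from $K\times\{u_0\}$, some scheduler of $\mathcal M_p$ from $(z,0)$ almost surely takes infinitely many marked transitions.

The condition is sufficient, since $z$ can be reached with positive probability. For necessity, (F2) gives a reachable end component that contains a hit and has an odd least priority $p$, and (F3) gives the scheduler.

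The automaton $\mathcal T_K$ first lets Eve choose a state of $K$, a finite run from it, and an odd priority $p$. She chooses the run one transition at a time, and loses if she never stops. The automaton then plays the game of Claim 10 for $\mathcal M_p$, again using the current node in place of the state of $\mathcal U$. The same bisimulation proves the second item. ∎

*Proof of Theorem 8.* Fix a state $(q,K)$ of $\mathcal A\otimes\mathcal K$. Whether $\{\varepsilon\}$ witnesses that it is exposed is decided in polynomial time by (F4). By Claim 11, a witness of the form $\lim U$ exists exactly when some regular tree is accepted by $\mathcal T_q$ and rejected by $\mathcal T_K$. By (F1), this is the nonemptiness problem for an APT of polynomial size. It is decided in exponential time, and an automaton $\mathcal U$ for a witness is obtained if there is one.

There are exponentially many states $(q,K)$. So all exposed states and their witnesses are computed in exponential time. Claim 9 and (F4) then give the rational number $\mathrm{FD}$, and (2) gives $D^*$. By (F4), the first phase of $\sigma^*$ can be memoryless and deterministic on $\mathcal A\otimes\mathcal K$. Its second phase can be memoryless and deterministic on the product of $\mathcal A$ with the automaton of the witness. ∎

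The exposed states depend only on the supports of the distributions. The same test $D^*$ is therefore sound and optimal for all choices of the nonzero probabilities.

Applying Theorem 8 to a split system whose two parts are Markov chains decides when the separating event of [14] can be chosen ω-regular.

**Corollary 12.** *Given two finite labelled Markov chains, one can decide in exponential time whether some ω-regular language has probability one in the first and zero in the second, and compute such a language if there is one.*

We now give the matching lower bound for MDPs.

**Theorem 13.** *For MDPs with a secret given as a DPA and an observation morphism, the general disclosure, almost-sure opacity, limit disclosure and almost-sure disclosure problems are EXPTIME-complete, for general and for finite-memory schedulers. Hardness holds for split systems.*

*Proof.* Membership, and the fact that the finite-memory restriction changes nothing, follow from Theorem 8.

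For hardness we use universality of nondeterministic automata on finite ranked trees, which is EXPTIME-complete [21, 16]. Let $\mathcal N$ be such an automaton in top-down form, with initial state $n_0$, over an alphabet that contains a constant. We build a split system with $\mathrm{FD}=0$ if $\mathcal N$ is universal, and $\mathrm{FD}=1$ otherwise.

The secret part has one state, with one action for each symbol. A symbol $f$ of arity $k\geq1$ emits $(f,i)$, with $i$ uniform in $\{1,\dots,k\}$. A constant $c$ emits $c$.

The public part has the states of $\mathcal N$ and starts in $n_0$. A rule $n\to f(n_1,\dots,n_k)$ is an action in $n$ that emits $(f,i)$ and moves to $n_i$, with $i$ uniform. A rule $n\to c$ emits $c$ and returns to $n_0$. To avoid deadlocks, every public state also has a loop that emits a fresh letter.

An observation is divided into *blocks*, each ending with a constant, except possibly for a last infinite block.

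Suppose that $\mathcal N$ rejects a tree $t$. Let $\mathit{Br}(t)$ be the finite set of blocks describing the branches of $t$, and let $D=\mathit{Br}(t)^\omega$. A scheduler that enters the secret part and plays $t$ in every block gives probability one to $D$.

To see that $D$ is sound, let $r\geq1$ bound the arities. If a tree $t'$ of height $h$ is rejected from $n$, then under any scheduler from $n$, with probability at least $r^{-h}$, the output has no prefix in $\mathit{Br}(t')$. This follows by induction on $h$. An action with the wrong root symbol fails at once. A rule with the right root symbol must send some subtree to a state that rejects it, and this subtree is chosen with probability at least $1/r$. Each public block starts in $n_0$, so it falls outside $\mathit{Br}(t)$ with a conditional probability bounded away from zero. Thus $D$ is sound and $\mathrm{FD}=1$.

Suppose now that $\mathcal N$ is universal. Then every infinite tree also has a run of $\mathcal N$, meaning a labelling by states that has $n_0$ at the root and respects the rules. Indeed, cutting the tree at depth $j$ and placing constants there gives a labelling that respects the rules above depth $j$, and König's lemma applies.

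Assume that $\mathrm{FD}>0$. By Theorem 8, $\mathbf P_\sigma[D]>0$ for some sound $D$ and some deterministic $\sigma$, which must enter the secret part. After any sequence of complete blocks, the choices of $\sigma$ during the next block form a finite or infinite tree. Let $\tau$ enter the public part and follow, in each block, a run of $\mathcal N$ on the corresponding tree. The observation has the same law under $\tau$ and $\sigma$. This contradicts the soundness of $D$. ∎

### 4.3. Observers with a Counter

By Theorem 7, fair disclosure measures the power of regular tests. The five questions can be asked for any class of sound tests, by taking the supremum of $\mathbf P_\sigma[D]$ over that class. They are undecidable for the class of all Borel tests, and already for tests recognized by deterministic one-counter automata with a co-Büchi condition. The proof repeats the gadget of Fijalkow, Kiefer and Shirmohammadi [17, Theorem 3.1] indefinitely. Only the restart and the counter are added here.

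**Theorem 14.** *Given a split MDP for which one of the following holds, it is undecidable which one holds.*

1. *Every sound Borel test has probability zero under every scheduler.*
2. *Some sound test has probability one under some scheduler, and is recognized by a deterministic one-counter automaton that accepts when its counter is zero only finitely often.*

*Proof.* Let $\mathcal P$ be a probabilistic finite automaton over $\{a,b\}$, and let $\mathcal P(w)$ be the probability that it accepts $w$. It is undecidable whether $\mathcal P(w)\geq\frac12$ for all $w$ [19, 17].

The secret part emits independent uniform letters from $\{a,b,c,d\}$. The public part has the states and the initial distribution of $\mathcal P$. Action $d$ is always enabled there, and action $c$ is enabled in the accepting states. Under an action $z\in\{c,d\}$, each of $a$ and $b$ is emitted with probability $\frac14$, and $\mathcal P$ makes the corresponding step. With probability $\frac12$, the letter $z$ is emitted and $\mathcal P$ restarts.

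In both parts, the observation is almost surely an infinite sequence of blocks in $\{a,b\}^*\{c,d\}$. In the secret part, the blocks are independent, and $wc$ and $wd$ each have probability $4^{-|w|-1}$. In the public part, given the previous blocks, they have total probability $\frac12 4^{-|w|}$ under every scheduler, and $wc$ has probability at most $\frac12 4^{-|w|}\mathcal P(w)$.

Suppose that $\mathcal P(w)\geq\frac12$ for all $w$. Consider the public scheduler that plays $c$ in accepting states with probability $1/(2\mathcal P(w))$, where $w$ is the current unfinished block. It reproduces the law of the secret part, so the first case holds.

Otherwise, fix $w$ with $\mathcal P(w)<\frac12$, and positive integers $m,n$ such that
$$\tfrac12\,4^{-|w|}\mathcal P(w)<m/n<4^{-|w|-1}.$$
The automaton adds $n-m$ to its counter after each block equal to $wc$. After every other block it subtracts $m$, stopping at zero. In the secret part, the counter almost surely tends to infinity. If the counter eventually stays positive, the lower limiting frequency of the block $wc$ is at least $m/n$. In the public part this has probability zero under every scheduler, by the strong law for bounded martingale differences. So the second case holds. ∎

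### 4.4. POMDPs and Observation-based Schedulers

For the original measure, almost-sure opacity and almost-sure disclosure are decidable on POMDPs under finite-memory schedulers [4]. This does not extend to fair alibis.

**Theorem 15.** *For POMDPs with an observation morphism that may erase, all five problems are undecidable, both for general and for finite-memory observation-based schedulers. This holds for split systems whose value is known to be $0$ or $1$.*

*Proof.* Let $(u_i,v_i)_{1\leq i\leq k}$ be an instance of Post's correspondence problem, with nonempty words over $\{a,b\}$. Let $\Gamma=\{a,b,\#\}$.

The secret part starts in a state $g$ and has two further main states $g_u$ and $g_v$. In $g$, action $i$ tosses a coin, and either emits $u_i$ and moves to $g_u$, or emits $v_i$ and moves to $g_v$. In $g_u$, action $i$ emits $u_i$ and returns to $g_u$. In $g_v$, it emits $v_i$ and returns to $g_v$. In both $g_u$ and $g_v$, action $\#$ emits $\#$ and returns to $g$.

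Words are emitted through forced intermediate steps, padded with silent steps to a common length. Corresponding states on the $u$ side and the $v$ side are equivalent. The sequence of classes is thus determined by the actions. Hence, in the secret part, an observation-based scheduler is a mixture of fixed action sequences, chosen independently of the coins.

The public part has states $m_0$ and $m_1$, and starts in $m_0$. In $m_0$, the scheduler may emit $a$ or $b$ and stay. It may also choose two distinct letters of $\Gamma$ and emit one of them by tossing a coin. In $m_1$, it may emit any letter. After a toss or a step from $m_1$, the next state is $m_0$ if the letter emitted is $\#$, and $m_1$ otherwise.

Every public block ending with $\#$ contains a toss, and each toss agrees with a prescribed letter with probability at most $\frac12$. So the singleton of any word with infinitely many occurrences of $\#$ is a sound test.

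Suppose that the instance has a solution, spelling a word $z$. A deterministic finite-memory observation-based scheduler can repeat this solution followed by $\#$. It produces $(z\#)^\omega$ surely. The singleton of this word is a sound regular test, so this scheduler has $\mathrm{FD}_\sigma=1$.

Suppose that there is no solution, and fix an action sequence in the secret part. The observation is a concatenation of independent blocks. Each finite block is uniform on two distinct words $u\#$ and $v\#$, and neither is a prefix of the other. There may be a last infinite block, chosen by a coin from two words of $\{a,b\}^\omega$.

A public scheduler reproduces this law block by block. It emits the longest common prefix of the two words in $m_0$, tosses a coin at their first difference, and completes the chosen word in $m_1$. If two infinite words coincide, it stays in $m_0$. Every sound test therefore has probability zero under every fixed action sequence, and hence under every mixture of them. By Theorem 7, $\mathrm{FD}=0$. ∎

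This reduction hides the outputs from the scheduler. Say that the scheduler *sees the outputs* if $\mathcal O(q,\alpha,a,q')$ depends only on $\alpha$ and on the classes of $q$ and $q'$. This describes an insider who is at least as well informed as the external observer.

**Theorem 16.** *For POMDPs in which the scheduler sees the outputs, with a secret given as a DPA, the finite-memory almost-sure opacity problem is decidable in doubly exponential time.*

*Proof.* We first show that some finite-memory observation-based $\sigma$ has $\mathrm{FD}_\sigma>0$ if and only if some reachable state $(q,K)$ of $\mathcal A\otimes\mathcal K$ is exposed by a finite-memory observation-based scheduler.

If there is such a state, fix a finite run leading to it, with observation $w$. A scheduler can play the actions of this run as long as the observed classes agree with it, and switch to the witness scheduler at its end. It gives positive probability to $wE$, where $E$ is the witness test, and $wE$ is sound by (1).

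Conversely, suppose that $\mathbf P_\sigma[D]>0$ for a sound regular $D$. The product $\mathcal A\otimes\mathcal K\otimes\mathcal D$ and the memory of $\sigma$ form a finite Markov chain. Some run with observation in $D$ ends in a bottom component and takes all its transitions infinitely often. The argument of Claim 9 applies to this run. In place of the scheduler of (F3), we use $\sigma$ started in the memory state reached in that component.

It remains to decide the condition for a given $(q,K)$. For the test $\{\varepsilon\}$, soundness is checked as before. Staying silent is an almost-sure safety objective, which is decidable in exponential time on POMDPs and needs only finite memory [11].

For tests $\lim U$, we keep $\mathcal T_K$ and modify $\mathcal T_q$ by the usual belief construction [1, 11]. Let $B\subseteq Q$ be the set of states compatible with the actions and classes seen since $q$, and let $u$ be the state of $\mathcal U$. Since the scheduler sees the outputs, the pair $(B,u)$ is updated from the action and the next class alone.

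We play the game of Claim 10 on triples $(s,B,u)$ with $s\in B$, starting from $(q,\{q\},u_0)$, with the hits marked. There is one change: when Adam picks an outcome of Eve's action, he may take it from any state of $B$. We claim that Eve wins exactly when a finite-memory observation-based scheduler from $q$ almost surely produces infinitely many hits.

Suppose that Eve wins. Let $W$ be the set of pairs $(B,u)$ such that she wins from $(s,B,u)$ for every $s\in B$. It contains $(\{q\},u_0)$. Call an action *safe* at $(B,u)$ if all the resulting pairs lie in $W$. A winning strategy uses only safe actions, because Adam can move to every state of every successor belief. The scheduler that chooses uniformly among the safe actions is observation-based and has finite memory. From each reachable triple, Eve's winning strategy against an Adam who never picks gives a path of safe actions to a hit. So this scheduler almost surely produces infinitely many hits.

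Conversely, take an observation-based scheduler that almost surely produces infinitely many hits. Let $R$ be the set of triples that it reaches with positive probability. Call an action *used* at $(B,u)$ if it is played with positive probability after some history that has positive probability and leads to this pair. Since the scheduler is observation-based, $R$ is closed under changing $s$ within $B$, and under all outcomes of used actions. From every triple of $R$, some path of used actions leads to a hit. Eve wins by always following a shortest such path.

As in Claim 11, the current node can replace $u$. This gives an APT of exponential size that is correct on all regular $U$. Applying (F1) for each of the exponentially many states $(q,K)$ takes doubly exponential time. ∎

## 5. Conclusion

Restricting alibis to fair runs gives a disclosure measure that describes exactly the finite-state observers whose false accusations have probability zero. For MDPs with perfect observation it can be computed in exponential time, although the disclosing runs need not form an ω-regular set. Several questions remain. We do not know whether the bound of Theorem 16 is optimal, or whether almost-sure disclosure is decidable under the same hypotheses. It would also be interesting to compute the minimal fair disclosure, for a scheduler that protects the secret, and to optimize over the tests definable in linear temporal logic.
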